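# Error bounds for the chi-square calibration of the empirical likelihood for high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies how accurately the chi-square law calibrates the empirical likelihood ratio (ELR) for a $p$-dimensional mean when $p$ grows with the sample size $n$. Assuming that the one-dimensional projections of the standardized observation $Y$ have uniformly bounded fourth moments, we prove a finite-sample bound for the Kolmogorov distance between the ELR and $\chi^2_p$. The bound is $Cp^{3/2}/n$ whenever $p\ge\log^4n$, and it needs no Cramér condition. Suppose further that $\|Y\|^4/p^2$ is uniformly integrable, $p/\log^4n\to\infty$ and $p=O(n^{2/3})$. We show that the law of the ELR is then that of $\chi^2_p+\mathrm E\|Y\|^4/(2n)$ up to an error $o(p^{3/2}/n)$, so the order of the bound is exact for every such sequence of distributions. Under the same conditions, correcting the critical value by the sample kurtosis removes the leading error.

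## 1 Introduction

In many applications the number of variables is not small relative to the number of observations. A limit theorem then gives little guidance unless one knows how its error depends on the dimension. We consider this question for the empirical likelihood (EL) of Owen (1988, 1990).

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) $p$-dimensional vectors with mean $\mu_0$ and nonsingular covariance matrix $\Sigma$. Their distribution may depend on $n$. The empirical likelihood ratio (ELR) is

$$
\mathrm{EL}_n(\mu)=-2\sup\Big\{\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^nw_i=1,\ \sum_{i=1}^nw_i(X_i-\mu)=0\Big\},
$$

with the value $+\infty$ if no such weights exist. For fixed $p$, $\mathrm{EL}_n(\mu_0)$ converges to $\chi^2_p$. Under Cramér's condition and higher moment assumptions the error is $O(n^{-1})$, and a Bartlett correction reduces it further (DiCiccio et al. 1991). When $p\to\infty$, the corresponding limit statement is

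$$
\{\mathrm{EL}_n(\mu_0)-p\}/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1).\tag{1}
$$

Hjort et al. (2009) obtained (1) for bounded components and $p=o(n^{1/3})$; see also Peng and Schick (2013). Chen et al. (2009) reached rates close to $n^{1/2}$ in a linear model. Liu et al. (2013) replaced that model by moment conditions. Their main theorem allows $p=o(n^{q/(2q+4)})$ with $q$ moments, which is $o(n^{1/3})$ for $q=4$. The best rate known to us is due to Shen and Xu (2026), who prove (1) for $p=o\{(n/\log n)^{2/3}\}$ when all standardized projections are uniformly sub-Gaussian. These theorems give no rate of convergence. Larger dimensions have been treated by modifying the statistic (Lahiri and Mukhopadhyay 2012; Chen et al. 2015).

More is known for other statistics. Portnoy (1988) established the analog of (1) in exponential families for $p=o(n^{2/3})$. Chardon et al. (2026) showed that this threshold is sharp in null logistic regression with Gaussian design. Naumov et al. (2026) proved an $O(p/n)$ bound for the squared norm of a standardized sum under fourth moments. They also obtained bounds of order $p^{3/2}/n$ and adjusted critical values in logistic regression. Their results do not cover the ELR, which is a self-normalized, nonquadratic statistic and can be infinite.

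We pursue two aims. The first is to replace (1) by an error bound of the correct order. If the standardized projections have bounded fourth moments and $p\ge\log^4n$, we prove that

$$
d_n:=\sup_x\big|P\{\mathrm{EL}_n(\mu_0)\le x\}-G_p(x)\big|\le Cp^{3/2}/n,\tag{2}
$$

where $G_p$ is the $\chi^2_p$ distribution function. The second is to find the leading term of the error and to remove it. We do this under an additional uniform integrability condition, for $p/\log^4n\to\infty$ and $p=O(n^{2/3})$. The leading term shows that (2) is sharp. It also explains the under-coverage, and the advantage of the chi-square over the normal calibration, seen in the simulations of Chen et al. (2009) and Liu et al. (2013).

Section 2 presents the bound and the expansion. Section 3 treats the corrected calibration, and Sect. 4 discusses the scope of the results. The proofs are in the Appendix.

## 2 Error bounds and asymptotic results

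Let $Y=\Sigma^{-1/2}(X_1-\mu_0)$ and $\beta=\mathrm E\|Y\|^4$. We use the following conditions.

**Condition (A1)** $\mathrm E(a^{\mathsf T}Y)^4\le\kappa$ *for all unit vectors $a$, where $\kappa\ge3$ does not depend on $n$.*

**Condition (A2)** *The variables $\|Y\|^4/p^2$, indexed by $n$, are uniformly integrable.*

**Condition (A3)** $p/\log^4n\to\infty$ *and* $p=O(n^{2/3})$.

Condition (A1) implies $p^2\le\beta\le\kappa p^2$. Conditions (A1) and (A2) hold for uniformly sub-Gaussian projections and for the multivariate $t$ distribution with a fixed number $\nu>4$ of degrees of freedom. They also hold in the linear model of Chen et al. (2009) with bounded fourth moments and $p\to\infty$, where $\mathrm{Var}(\|Y\|^2)=O(p)$. Discrete distributions are allowed.

**Theorem 1** *Under condition (A1) there is a constant $C$, depending only on $\kappa$, such that for all $n\ge2$ and $p\ge1$,*

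$$
d_n\le C\,\frac{p^{3/2}+p\,n^{12/p}\log^2n}{n}.
$$

*In particular, (2) holds whenever $p\ge\log^4n$.*

Theorem 1 gives (1) whenever $p\to\infty$ and $p=o(n^{2/3})$. This already removes the sub-Gaussian assumption and the logarithmic factor from the theorem of Shen and Xu (2026). Their estimating functions are covered by taking $X_i=g(Z_i,\theta_0)$ and $\mu_0=0$.

The next theorem identifies the error.

**Theorem 2** *Under conditions (A1)–(A3),*

$$
\sup_x\Big|P\{\mathrm{EL}_n(\mu_0)\le x\}-G_p\Big(x-\frac{\beta}{2n}\Big)\Big|=o(p^{3/2}/n).
$$

Since $\beta\ge p^2$, it follows that $d_n$ is of exact order $p^{3/2}/n$ for every sequence of distributions satisfying (A1)–(A3). Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $z_\alpha$ and $\chi^2_{p,\alpha}$ denote upper $\alpha$ quantiles. The local limit theorem and the Edgeworth expansion of $\chi^2_p$ turn Theorem 2 into the following corollary.

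**Corollary 1** *Assume (A1)–(A3) and $p=o(n^{2/3})$. Then $d_n\sim\beta/(4n\sqrt{\pi p})$, and for fixed $\alpha\in(0,1)$,*

$$
P\{\mathrm{EL}_n(\mu_0)\le\chi^2_{p,\alpha}\}=1-\alpha-\frac{\beta\,\phi(z_\alpha)}{2n\sqrt{2p}}\{1+o(1)\}.\tag{3}
$$

*Moreover, uniformly in $x$,*

$$
P\Big\{\frac{\mathrm{EL}_n(\mu_0)-p}{\sqrt{2p}}\le x\Big\}=\Phi(x)-\phi(x)\Big\{\frac{\sqrt2(x^2-1)}{3\sqrt p}+\frac{\beta}{2n\sqrt{2p}}\Big\}+o\Big(\frac1{\sqrt p}+\frac{p^{3/2}}n\Big).
$$

In this range the chi-square regions therefore eventually under-cover at every fixed level. The error in (1) has exact order $p^{-1/2}+p^{3/2}/n$, which is never smaller than $n^{-1/4}$.

Condition (A1) cannot be replaced by $\beta=O(p^2)$, which is condition (C5) of Liu et al. (2013). To see this, let $p\ge\sqrt n$, let one coordinate be a standardized Bernoulli$(1/n)$ variable, and let the others be independent standard normals. Then $\beta=O(p^2)$, but the ELR is infinite with probability at least $(1-1/n)^n$. For completeness we record an elementary result for the range $p=o(\sqrt n)$, where no directional condition is needed for (1).

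**Proposition 1** *If $p\to\infty$ and $\beta/n\to0$, then (1) holds.*

Conditions (C3) and (C5) of Liu et al. (2013) imply $\beta/n\to0$, so their main theorem is included.

## 3 A corrected calibration for empirical likelihood

Theorem 2 suggests adding an estimate of $\beta/(2n)$ to the critical value. Let $\bar X$ be the sample mean and $S_c=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^{\mathsf T}$. The sample kurtosis of Mardia (1970) is

$$
\hat\beta=\frac1n\sum_{i=1}^n\{(X_i-\bar X)^{\mathsf T}S_c^{-1}(X_i-\bar X)\}^2,
$$

with $\hat\beta=0$ if $S_c$ is singular.

**Theorem 3** *Under conditions (A1)–(A3),*

$$
\sup_x\big|P\{\mathrm{EL}_n(\mu_0)-\hat\beta/(2n)\le x\}-G_p(x)\big|=o(p^{3/2}/n).
$$

Thus the region $\{\mu:\mathrm{EL}_n(\mu)\le\chi^2_{p,\alpha}+\hat\beta/(2n)\}$ has coverage error of smaller order than $d_n$. The form of the correction is not new. It is the kurtosis part of the fixed-dimension Bartlett correction of DiCiccio et al. (1991). The skewness part is $O(p^{3/2}/n)$ under (A1), which is negligible compared with $\beta/n$.

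Liu et al. (2013) recommend a normal calibration based on the mean and variance of Hotelling's statistic. For normal data, the population versions of their centering and variance are $p+\beta/n$ and $2p\{1+O(p/n)\}$. Their shift is thus twice the one in Theorem 2. If $p/\sqrt n\to\infty$ and $p=o(n^{2/3})$, the population version of that method over-covers, to first order, by the amount by which (3) under-covers.

## 4 Discussion

We do not claim that Theorem 1 is sharp for $p<\log^4n$. For fixed $p$ it gives only $O(n^{-1+12/p}\log^2n)$. Theorems 2 and 3 give no rate for their remainders and do not apply when $p/n^{2/3}\to\infty$.

Higher-order terms matter at moderate sample sizes. For normal data with $n=800$, $\alpha=0.05$ and $p=42,55,72$, formula (3) predicts coverage deficits of 1.3, 1.9 and 2.9 percentage points. Table 3 of Liu et al. (2013) shows deficits of about 2.1, 3.8 and 6.7 points, while their own calibration over-covers slightly. The signs agree with the theory, but the larger shift is helpful at these sizes. We make no claim that the correction of Sect. 3 is better in finite samples.

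## 5 Appendix

### 5.1 Appendix A: Proofs of Theorems 1–3

By affine invariance we take $\mu_0=0$ and $\Sigma=I$, and we write $W=\mathrm{EL}_n(0)$. Lagrange duality gives

$$
W=2\sup\Big\{\sum_i\log(1+\lambda^{\mathsf T}X_i):\ 1+\lambda^{\mathsf T}X_i>0\text{ for all }i\Big\},\tag{4}
$$

also when $W=\infty$.

In Appendices A–D we assume (A1), $12<p\le C_*n^{2/3}$ and that $n$ is sufficiently large. In the remaining cases Theorem 1 is trivial, taking $C_*=1$. Fix $\epsilon\in(0,1/200]$. The constants $C,c>0$ may depend on $\kappa,C_*,\epsilon$, whereas $C_0$ depends on $\kappa$ only.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For random variables, $\|\cdot\|_k$ is the $L^k$ norm. The symbol $\mathrm E_i$ denotes integration over $X_i$, and $\sum^*$ means that all indices appearing in the summand are distinct. Put

$$
h_i=\|X_i\|^2/n,\qquad \tilde X_i=X_i1\{h_i\le\epsilon\},\qquad \tilde h_i=\|\tilde X_i\|^2/n,\qquad N=\#\{i:h_i>\epsilon\},
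$$

$$
\tilde S=n^{-1}\sum_i\tilde X_i\tilde X_i^{\mathsf T},\qquad\tilde\Sigma=\mathrm E\tilde S,\qquad M=I-\tilde\Sigma,\qquad\xi=n^{-1}\sum_i(X_i-\tilde X_i),
$$

$$
\omega=\frac{p^2}n,\qquad\vartheta=n\,\mathrm E\min(h_1^2,h_1^3),\qquad\omega_*=\sqrt{\omega\vartheta}+\frac{p^{3/2}}n,\qquad r_n=\frac{p\,n^{12/p}\log^2n}n.
$$

We have $\vartheta\le\kappa\omega$, so $\vartheta\le C\omega_*\le C\omega$. Under (A2) and (A3), $\vartheta=o(\omega)$, $\omega_*=o(\omega)$ and $r_n=o(p^{3/2}/n)$.

Let $\pi_\epsilon=P(h_1>\epsilon)$. Hölder's inequality and (A1) give $\|M\|^2\le\kappa\pi_\epsilon$ and $\|\mathrm E\tilde X_1\|^4\le\kappa\pi_\epsilon^3$. Since $\omega^3/n\le C$, we obtain

$$
n\pi_\epsilon+\operatorname{tr}M+n\mathrm E\tilde h_1^3+n\mathrm E\|\xi\|^2\le C\vartheta,\qquad n^2\|\mathrm E\tilde X_1\|^4\le C\vartheta^3/n\le C\vartheta/\omega\le C.\tag{5}
$$

Condition (A1) also gives $\mathrm E\|AX_1\|^4\le\kappa\|A\|_F^4$ for every matrix $A$, and $\mathrm E|X_1^{\mathsf T}X_2|^k\le C_0p^{k/2}$ for $k\le4$. Let $\Lambda=\mathrm EX_1^{\otimes3}$ and $\tilde\Lambda=\mathrm E\tilde X_1^{\otimes3}$, viewed as trilinear forms. Both have operator norm at most $C_0$. Both have squared Frobenius norm at most $C_0p^{3/2}$, because $\|\Lambda\|_F^2=\mathrm E(X_1^{\mathsf T}X_2)^3$, and likewise for $\tilde\Lambda$.

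With $g_{ij}=\tilde X_i^{\mathsf T}X_j/n$ and $D_i=\tilde X_i\tilde X_i^{\mathsf T}-\tilde\Sigma$, define

$$
u_i=\sum_{j\ne i}g_{ij},\qquad v_i=\sum_{j\ne i}g_{ij}^2,\qquad K_{2i}=\sum\nolimits^*_{j,k}g_{ij}g_{ik},\qquad K_{3i}=\sum\nolimits^*_{j,k,l}g_{ij}g_{ik}g_{il},
$$

$$
U=\frac1n\sum\nolimits^*_{j,k}X_j^{\mathsf T}X_k,\qquad R=\sum_i\Big\{\frac23K_{3i}-(K_{2i}-\mathrm E_iK_{2i})\Big\},\qquad V=p+U+R,
$$

$$
\zeta=n^{-3/2}\sum\nolimits^*_{i,k}D_iX_k,\qquad\Gamma=\|\zeta\|^2+\sum_i\big(2\tilde h_iu_i^2-\tilde h_i^2-u_i^4/2\big).
$$

Direct calculation gives

$$
\mathrm E(u_i^2\mid X_i)\le\tilde h_i,\qquad\mathrm E(u_i^4\mid X_i)\le C_0\tilde h_i^2,\qquad\mathrm E\{(v_i-\tilde h_i)^2\mid X_i\}\le C_0\tilde h_i^2/n,\tag{6}
$$

$$
\mathrm E\|\zeta\|^2=(n-1)n^{-2}\big(\mathrm E\|\tilde X_1\|^4-\operatorname{tr}\tilde\Sigma^2+\|\tilde\Lambda\|_F^2\big)\le C_0\omega.\tag{7}
$$

Hence $\mathrm E|\Gamma|\le C_0\omega$.

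A statistic has *bounded degree* if it is a finite sum of integrable functions of at most 15 observations each. A random variable is *negligible* on an event if, on that event, its absolute value is at most $\sum_{k\le k_0}|T_k|$. Here $k_0$ is an absolute constant, and each $T_k$ has bounded degree and satisfies $\mathrm E|T_k|\le C\omega_*$.

The theorems follow from three propositions.

**Proposition 2** *There is an event $\mathcal E$ with $P(\mathcal E^c)\le C(p^{4/3}+p\log^2n)/n$ on which $\|\tilde S-I\|\le3\epsilon$, $\|\bar X\|^2\le\epsilon/4$ and*

$$
|W-V-\Gamma|\le62\epsilon\|\zeta\|^2+\Delta,
$$

*where $\Delta$ is negligible on $\mathcal E$.*

**Proposition 3** *We have $\sup_x|P(V\le x)-G_p(x)|\le C_0r_n$. For every statistic $T$ of bounded degree,*

$$
\sup_xP(|V-x|\le|T|)\le C_0(p^{-1/2}\mathrm E|T|+r_n).
$$

**Proposition 4** *Under (A1)–(A3), $\mathrm E|\Gamma-\beta/(2n)|+\mathrm E|\sum_i\tilde h_i^2-\beta/n|=o(\omega)$.*

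*Proof of Theorems 1 and 2.* Suppose $|Z-V|\le\sum_{k\le k_1}|T_k|$ on $\mathcal E$, where the $T_k$ have bounded degree. On $\mathcal E$, the indicators of $\{Z\le x\}$ and $\{V\le x\}$ can differ only if $|V-x|\le k_1|T_k|$ for some $k$. By Proposition 3,

$$
\sup_x|P(Z\le x)-G_p(x)|\le P(\mathcal E^c)+C_0k_1\Big(p^{-1/2}\sum_k\mathrm E|T_k|+r_n\Big).\tag{8}
$$

Take $Z=W$ and $\epsilon=1/200$. By Proposition 2 we may choose the $T_k$ with $\sum_k\mathrm E|T_k|\le C\omega$, and Theorem 1 follows.

Next take $Z=W-\beta/(2n)$. Propositions 2 and 4 allow $\sum_k\mathrm E|T_k|\le C_0\epsilon\omega+o(\omega)$. The right side of (8) is then at most $\{C_0\epsilon+o(1)\}p^{3/2}/n$. Since $Z$ does not depend on $\epsilon$, letting $\epsilon\downarrow0$ proves Theorem 2. □

*Proof of Theorem 3.* We work on $\mathcal E$. Let $S=n^{-1}\sum_iX_iX_i^{\mathsf T}$, so that $S\succeq\tilde S$. The leverages $a_i=X_i^{\mathsf T}S^{-1}X_i/n$ and $a_i'=\tilde X_i^{\mathsf T}\tilde S^{-1}\tilde X_i/n$ lie in $[0,1]$, and each sequence sums to $p$. We have $a_i\le a_i'$ if $h_i\le\epsilon$, and $a_i'=0$ otherwise. Thus $\sum_i|a_i-a_i'|\le2N$. Also $|a_i'^2-\tilde h_i^2|\le7\epsilon\tilde h_i^2$.

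Let $\hat a_i=(X_i-\bar X)^{\mathsf T}S_c^{-1}(X_i-\bar X)/n$. As $\bar X^{\mathsf T}S^{-1}\bar X\le\epsilon$, we have $(1-\epsilon)S\preceq S_c\preceq S$. The triangle inequality gives $|\hat a_i^{1/2}-a_i^{1/2}|\le\epsilon a_i^{1/2}+n^{-1/2}$, and hence $|\hat a_i^2-a_i^2|\le C_0\epsilon a_i^2+Cn^{-2}$. Since $\hat\beta/n=\sum_i\hat a_i^2$,

$$
\Big|\hat\beta/n-\sum_i\tilde h_i^2\Big|\le C_0\epsilon\sum_i\tilde h_i^2+C(N+1/n).
$$

The last term is negligible by (5). Apply (8) to $Z=W-\hat\beta/(2n)$, use Propositions 2 and 4, and let $\epsilon\downarrow0$. □

### 5.2 Appendix B: Proof of Proposition 2

Under four moments, $1+\bar X^{\mathsf T}X_i$ can be negative for many $i$, so (4) cannot be expanded at $\bar X$. We expand a modified objective and then construct a nearby point that is feasible for (4). The modification is a variant of the pseudo-logarithm of Owen (2001). Leave-one-out comparisons such as those in Lemma 3 are familiar from El Karoui et al. (2013).

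Let $\check h_i=\min(h_i,\epsilon)$ and $\check X_i=(\check h_i/h_i)^{1/2}X_i$, with $\check X_i=0$ if $X_i=0$. Put $\check S=n^{-1}\sum_i\check X_i\check X_i^{\mathsf T}$, so that $\check S\succeq\tilde S$.

**Lemma 1** *There are a constant $\rho\in(0,\sqrt\epsilon\,]$ and an event $\mathcal E_0$ with $P(\mathcal E_0^c)\le Cp\log^2n/n$ on which $\|\check S\|\le1+3\epsilon$ and*

$$
n^{-1}\sum_i(a^{\mathsf T}\tilde X_i)^21\{|\lambda^{\mathsf T}\tilde X_i|\le\epsilon\}\ge1-3\epsilon\quad\text{for all }\|a\|=1,\ \|\lambda\|\le\rho.
$$

*Proof* We use the matrix Chernoff inequality (Tropp 2012). A sum of independent nonnegative definite $p\times p$ matrices of norm at most $1/L$, whose mean has norm at most 1, has norm above $1+\epsilon$ with probability at most $p\exp(-\epsilon^2L/3)$. Take $L=6\epsilon^{-2}\log n$. The terms of $\check S$ with $h_i\le1/L$ then sum to a matrix of norm at most $1+\epsilon$, except with probability $p/n^2$.

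Let $Z_i=\check X_i1\{h_i>1/L\}$ and $M'=\mathrm EZ_1Z_1^{\mathsf T}$. Then $\|M'\|\le\{\kappa P(h_1>1/L)\}^{1/2}\le\kappa Lp/n$. The remaining part of $\check S$ has the same norm as the Gram matrix $(Z_i^{\mathsf T}Z_j/n)$, whose diagonal entries are at most $\epsilon$. For its off-diagonal part $H$, sorting closed paths of length four by their number of distinct indices gives

$$
\mathrm E\operatorname{tr}H^4\le\frac{\kappa^2p^2}{n^2}+\frac{2\kappa(\operatorname{tr}M')^2}n+\operatorname{tr}M'^4\le C\Big(\frac{p^2}{n^2}+\frac{L^2p^4}{n^3}+\frac{L^4p^5}{n^4}\Big)\le\frac{CL^2p}n.
$$

Hence $\|H\|\le\epsilon$ except with probability $CL^2p/n$, which proves the upper bound.

For the lower bound let $f(y)=\min(y^2,\kappa/\epsilon)$, so that $\mathrm Ef(a^{\mathsf T}X_1)\ge1-\epsilon$. By symmetrization and contraction, the expected supremum over unit $a$ of $|n^{-1}\sum_if(a^{\mathsf T}X_i)-\mathrm Ef(a^{\mathsf T}X_1)|$ is at most $C\sqrt{p/n}$. The bounded differences inequality then gives $\inf_an^{-1}\sum_if(a^{\mathsf T}X_i)\ge1-2\epsilon$, except with probability $e^{-cn}$. See Boucheron et al. (2013) for these tools.

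By Markov's inequality, $N\le\epsilon^2n/(2\kappa)$ except with probability $Cp^2/n^2$. When $\|\check S\|\le2$, at most $2n\rho^2/\epsilon^2$ indices have $|\lambda^{\mathsf T}\tilde X_i|>\epsilon$. This number is at most $\epsilon^2n/(2\kappa)$ for small $\rho$. Deleting both sets of indices lowers the average of $f$ by at most $\epsilon$. □

Let $\ell(z)=\log(1+z)$ for $|z|\le1/2$, and extend $\ell$ by its tangent lines. Then $\ell$ is concave, $\ell(z)\ge\log(1+z)$ for $z>-1$, $0<\ell'\le2$, and $\ell'$ is 4-Lipschitz. Put

$$
F(\lambda)=2\sum_i\ell(\lambda^{\mathsf T}\tilde X_i)+2n\lambda^{\mathsf T}\xi,\qquad z_i=\bar X^{\mathsf T}\tilde X_i=u_i+\tilde h_i,\qquad b=\frac{\nabla F(\bar X)}{2n}.
$$

We also need $\lambda_0=\bar X-\xi=n^{-1}\sum_j\tilde X_j$ and $\gamma_i=\sqrt n\,\lambda_0^{\mathsf T}X_i/\|X_i\|$, with $\gamma_i=0$ if $X_i=0$. Write $y_i=\lambda_0^{\mathsf T}\tilde X_i=\tilde h_i^{1/2}\gamma_i$.

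Given $X_i$, the variable $\gamma_i-\tilde h_i^{1/2}$ is a sum of independent terms bounded by 1. Its variance is at most 1, and its mean is bounded by (5). Rosenthal's inequality gives

$$
\mathrm E(\gamma_i^{14}\mid X_i)\le C.\tag{9}
$$

**Lemma 2** *On $\mathcal E_0$, both $F(\bar X)-V-\Gamma+\|\zeta\|^2$ and $\|\sqrt n\,b+\zeta\|^2$ are negligible.*

*Proof* Let $q(z)=\min(z^4,|z|^5)$. For all real $z$,

$$
|2\ell(z)-2z+z^2-\tfrac23z^3+\tfrac12z^4|+\{\ell'(z)-1+z-z^2\}^2\le Cq(z).
$$

With $a=(\vartheta/\omega)^{1/2}$ we have $q(z_i)\le C\{ay_i^4+y_i^6/a+(\xi^{\mathsf T}\tilde X_i)^4\}$. By (9), $\mathrm E\sum_iy_i^4\le C\omega$ and $\mathrm E\sum_iy_i^6\le C\vartheta$. Conditioning on $X_i$ and using (5),

$$
\mathrm E\sum_i(\xi^{\mathsf T}\tilde X_i)^4\le C\omega\big(\|M\|^2+n^{-1}+n^2\|\mathrm E\tilde X_1\|^4\big)\le C\omega_*.
$$

So $\sum_iq(z_i)$ is negligible.

Write $\approx$ for equality up to negligible terms. Substitute $z_i=u_i+\tilde h_i$ in the expansion of $\ell$. By (6) and $n\mathrm E\tilde h_1^{5/2}\le C\sqrt{\omega\vartheta}$,

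$$
F(\bar X)\approx2n\|\bar X\|^2+\sum_i\big(-u_i^2-2\tilde h_iu_i+\tfrac23u_i^3\big)+\Gamma-\|\zeta\|^2.
$$

Now $u_i^2=v_i+K_{2i}$ and $u_i^3=K_{3i}+3u_iv_i-2\sum_{j\ne i}g_{ij}^3$. Both $\sum_iu_i(v_i-\tilde h_i)$ and $\sum^*g_{ij}^3$ have $L^1$ norm at most $Cp^{3/2}/n$. Therefore

$$
F(\bar X)\approx2n\|\bar X\|^2-\sum_iv_i-\sum_i\mathrm E_iK_{2i}+R+\Gamma-\|\zeta\|^2.\tag{10}
$$

The degenerate part of the Hoeffding decomposition of $\sum^*g_{ij}^2$ has $L^2$ norm at most $Cp/n$. Together with $\operatorname{tr}M\le C\vartheta$, this gives

$$
\sum_iv_i\approx\frac{n-1}n\Big(\sum_i\tilde h_i+\frac1n\sum_jX_j^{\mathsf T}\tilde\Sigma X_j-\operatorname{tr}\tilde\Sigma\Big)\approx2\sum_ih_i-p.
$$

Similarly, $\sum_i\mathrm E_iK_{2i}=(n-2)n^{-2}\sum^*X_j^{\mathsf T}\tilde\Sigma X_k\approx U$. Indeed, $\mathrm E|U|\le\sqrt{2p}$, and $n^{-1}\sum^*X_j^{\mathsf T}MX_k$ is a difference of two nonnegative variables with mean $\operatorname{tr}M$. Since $n\|\bar X\|^2=U+\sum_ih_i$, the first claim follows from (10).

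For the second claim, write $\ell'(z_i)=1-u_i+K_{2i}+e_i$. Then

$$
e_i^2\le C\{q(z_i)+(v_i-\tilde h_i)^2+u_i^2\tilde h_i^2+\tilde h_i^4\},
$$

so $\sum_ie_i^2$ is negligible. We have the identity

$$
\sqrt n\,b+\zeta=\sqrt n\,(M+\tilde\Sigma/n)\bar X+n^{-1/2}\sum_iK_{2i}\tilde X_i+n^{-1/2}\sum_ie_i\tilde X_i.
$$

The first term has mean squared norm at most $\operatorname{tr}M+p/n$. The second splits into degenerate U-statistics of orders three and two, so its mean squared norm is at most $C(n\mathrm E\tilde h_1^3+\|\tilde\Lambda\|_F^2/n)\le C\omega_*$. The squared norm of the third is at most $\|\tilde S\|\sum_ie_i^2$. □

Define

$$
B=\sum_i\big(1\{h_i>\epsilon\}+8^6y_i^6\big)(1+\gamma_i^8).
$$

This statistic has bounded degree, and $\mathrm EB\le C\vartheta$ by (5) and (9).

**Lemma 3** *There is an event $\mathcal E\subset\mathcal E_0$ with $P(\mathcal E^c)\le C(p^{4/3}+p\log^2n)/n$ on which $\|\bar X\|\le\rho/2$ and*

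$$
\big|W-F(\bar X)-n\|b\|^2\big|\le60\epsilon n\|b\|^2+C(n\|\xi\|^2+B).
$$

*Proof* Let $A=\sum^*(X_i^{\mathsf T}X_j/n)^4$, so that $\mathrm EA\le\kappa^2p^2/n^2$. Let $\mathcal E_1$ be the part of $\mathcal E_0$ on which

$$
\|\bar X\|\le\rho/2,\qquad n\|b\|^2+n\|\xi\|^2+B\le p^{2/3},\qquad A\le c_1p^{-2/3},
$$

where the small constant $c_1$ is chosen below. By Lemma 2, (7) and Markov's inequality, $P(\mathcal E_1^c)$ satisfies the stated bound. We work on $\mathcal E_1$.

*Upper bound.* By Lemma 1, the second derivative of $-F/(2n)$ in any unit direction lies in $[1-30\epsilon,1+30\epsilon]$ on the ball $\|\lambda\|\le\rho$, wherever it exists. Indeed, the terms with $|\lambda^{\mathsf T}\tilde X_i|\le\epsilon$ have weights between $(1+\epsilon)^{-2}$ and $(1-\epsilon)^{-2}$, and the other terms contribute at most $4\cdot6\epsilon$. Hence, for $\|w\|\le\rho/2$,

$$
\big|F(\bar X+w)-F(\bar X)-2nb^{\mathsf T}w+n\|w\|^2\big|\le30\epsilon n\|w\|^2.\tag{11}
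$$

As $\|b\|=o(1)$, the concave function $F$ attains its maximum inside this ball around $\bar X$. Since $\log(1+\lambda^{\mathsf T}X_i)\le\ell(\lambda^{\mathsf T}\tilde X_i)+\lambda^{\mathsf T}(X_i-\tilde X_i)$, we get

$$
W\le\sup F\le F(\bar X)+(1+60\epsilon)n\|b\|^2.
$$

*Construction of a feasible point.* Put $\delta=n^{-1}\sum_j\ell'(y_j)\tilde X_j$ and $\theta=\lambda_0+\delta$. Let $\delta^{(i)},\theta^{(i)}$ be the same vectors with $X_i$ replaced by zero. The bounds on $\ell'$ and $\|\tilde S\|\le2$ give

$$
\|\delta-b\|\le9\|\xi\|,\qquad\|\delta-\delta^{(i)}\|\le10\sqrt{\epsilon/n},\qquad\|\theta-\theta^{(i)}\|\le11\sqrt{\epsilon/n}.\tag{12}
$$

If each $w_i$ is independent of $X_i$, then (A1) gives

$$
\sum_iP\big(|w_i^{\mathsf T}X_i|>\epsilon,\ n\|w_i\|^2\le Cp^{2/3}\big)\le C'p^{4/3}/n.\tag{13}
$$

Apply (13) to $w_i=\delta^{(i)}$ and discard the exceptional event. By (12), $|\delta^{\mathsf T}\check X_j|\le11\epsilon$ for all $j$. Consequently

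$$
|(\theta'-\lambda_0)^{\mathsf T}\check X_j|\le22\epsilon<1/8\quad\text{for all }j\text{ and all }\theta'\in\{\theta,\theta^{(1)},\dots,\theta^{(n)}\}.\tag{14}
$$

Let $s(z)=\operatorname{sign}(z)(|z|-1/4)_+$ and $c_j(\lambda)=s(\lambda^{\mathsf T}X_j)/(h_j\check h_j)^{1/2}$, with $c_j=0$ if $X_j=0$. Then $c_j(0)=0$ and $|c_j(\lambda)-c_j(\lambda')|\le|(\lambda-\lambda')^{\mathsf T}\check X_j|/\check h_j$.

Let $J=\{j:h_j>\epsilon\text{ or }|y_j|>1/8\}$. By (14), $c_j(\theta')=0$ for $j\notin J$. For $j\in J$ we have $|c_j(\theta')|\le(|\gamma_j|+1)/\check h_j$ and $1/\check h_j\le1/\epsilon+64\gamma_j^2$. Thus

$$
\sum_jc_j(\theta')^2+\sum_{j\in J}\check h_j^{-4}\le CB.
$$

Define

$$
\eta=n^{-1}\sum_jc_j(\theta)\check X_j,\qquad\eta_i=n^{-1}\sum_{j\ne i}c_j(\theta^{(i)})\check X_j.
$$

Since $\|\check S\|\le2$, both $n\|\eta\|^2$ and $n\|\eta_i\|^2$ are at most $CB$. The vector $\eta_i$ is independent of $X_i$. By (13), after discarding another exceptional event, we have $|\eta_i^{\mathsf T}X_i|\le\epsilon$ for all $i$. The remaining event is $\mathcal E$. Now

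$$
(\theta-\eta)^{\mathsf T}X_i=\{\theta^{\mathsf T}X_i-s(\theta^{\mathsf T}X_i)\}-\eta_i^{\mathsf T}X_i-\sum_{j\in J\setminus\{i\}}\{c_j(\theta)-c_j(\theta^{(i)})\}\frac{\check X_j^{\mathsf T}X_i}n.
$$

The first term has modulus at most $1/4$. By Hölder's inequality and (12), the last sum has modulus at most

$$
\big(2n\|\theta-\theta^{(i)}\|^2\big)^{1/2}\Big(\sum_{j\in J}\check h_j^{-4}\Big)^{1/4}A^{1/4}\le C(BA)^{1/4}\le1/8,
$$

provided $c_1$ is small. So $\max_i|(\theta-\eta)^{\mathsf T}X_i|\le1/2$.

*Lower bound.* Since $2z-2\log(1+z)\le1$ for $|z|\le1/2$, formula (4) gives $W\ge F(\theta-\eta)-N$. Write $\theta-\eta=\bar X+b+w'$. By (12), $n\|w'\|^2\le C(n\|\xi\|^2+B)$. Then (11) yields

$$
F(\theta-\eta)\ge F(\bar X)+(1-60\epsilon)n\|b\|^2-2n\|w'\|^2.
$$

As $N\le B$, the proof is complete. □

*Proof of Proposition 2.* Combine Lemmas 1–3 with the inequality

$$
\big|n\|b\|^2-\|\zeta\|^2\big|\le\epsilon\|\zeta\|^2+(1+1/\epsilon)\|\sqrt n\,b+\zeta\|^2.\qquad\square
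$$

### 5.3 Appendix C: Proof of Proposition 3

In this appendix all constants depend only on $\kappa$, and $\tau=|t|\sqrt p$. Lemma 4 uses the symmetrization argument of Götze (1979); see also Bentkus and Götze (1999). Separating the terms that involve several members of a subsample, as in Lemma 7, is a device used for symmetric statistics by Bentkus et al. (1997). The second part of Proposition 3 plays the role of the randomized concentration inequality of Chen and Shao (2007).

**Lemma 4** *For $m\ge1$, $t\ne0$ and arbitrary real measurable functions $f_j$, the modulus of*

$$
\mathrm E\exp\Big\{\frac{2\mathrm it}n\sum_{j<k\le m}X_j^{\mathsf T}X_k+\mathrm i\sum_{j\le m}f_j(X_j)\Big\}
$$

*is at most $(1+ct^2m^2/n^2)^{-p/4}+C\exp\{-cn^2/(\tau^2m)\}+Ce^{-cm}$.*

*Proof* We may assume $m\ge8$. Let $\psi$ be the characteristic function of $X_1$ conditioned on $\|X_1\|^2\le C_1p$. For large $C_1$, (A1) shows that this event has probability at least $3/4$. It also shows that the conditional law has covariance at least $I/2$ and bounded directional fourth moments. Taylor's formula gives $|\psi(w)|^2\le\exp(-\|w\|^2/4)$ for $\|w\|\le c_0$.

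Condition on the set of $j$ with $\|X_j\|^2\le C_1p$. Except with probability $e^{-cm}$, it has at least $m/2$ elements. Select two disjoint groups of $k=\lfloor m/4\rfloor$ of them, and condition on all other observations. With $s=2t/n$, the phase is $s$ times the inner product of the two group sums, plus a function of each group separately.

By the Cauchy–Schwarz inequality, the squared modulus of the conditional expectation is at most

$$
\mathrm E|\psi(sZ)|^k\le\mathrm E\exp(-ks^2\|Z\|^2/8)+P(|s|\|Z\|>c_0),
$$

where $Z$ is the difference of two independent copies of a group sum.

A sum of $k$ independent centered vectors of norm at most $a$ has norm above $x$ with probability at most $2\exp\{-x^2/(2ka^2)\}$ (Pinelis 1994). So the last probability is at most $2\exp\{-c/(s^2kp)\}$. With an independent $\gamma\sim N(0,I)$, the first term equals

$$
\mathrm E|\psi(\sqrt k\,s\gamma/2)|^{2k}\le(1+k^2s^2/8)^{-p/2}+P(\sqrt k\,|s|\|\gamma\|>2c_0).
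$$

The Gaussian tail is again at most $2\exp\{-c/(s^2kp)\}$. Taking square roots completes the proof. □

**Lemma 5** *Let $n'\in\{n-1,n\}$. Let $Z_1,\dots,Z_{n'}$ be independent, each distributed as $X_1$ or as $N(0,I)$, and put $U'=n^{-1}\sum^*Z_j^{\mathsf T}Z_k$. For $\Theta=\Lambda$ or $\tilde\Lambda$, define*

$$
P_3=n^{-3/2}\sum\nolimits^*\Theta(Z_j,Z_k,Z_l),\quad P_2=n^{-3/2}\sum\nolimits^*\Theta(Z_j,Z_j,Z_k),\quad P_1=n^{-3/2}\sum\Theta(Z_j,Z_j,Z_j).
$$

*Then $|\mathrm EP_3e^{\mathrm itU'}|+|\mathrm EP_2e^{\mathrm itU'}|\le Cp(1+\tau^3)/\sqrt n$ and $\mathrm E|P_1|\le Cp^{3/2}/\sqrt n$.*

*Proof* The last bound is immediate. The vector $a=\mathrm E\Theta(Z_j,Z_j,\cdot)$ does not depend on $j$ and has norm at most $Cp$. The difference $P_2-(n'-1)n^{-3/2}\sum_ka^{\mathsf T}Z_k$ is degenerate, with $L^2$ norm at most $Cp/\sqrt n$. Also $\|P_3\|_2\le Cp^{3/4}$. It therefore suffices to show that

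$$
|\mathrm EPe^{\mathrm itU'}|\le C\|P\|_2(\tau^2+\tau^3)/\sqrt n\tag{15}
$$

for every homogeneous multilinear form $P$ of degree one or three in the $Z_j$.

Such forms satisfy $\|P\|_4\le C\|P\|_2$. To see this, write $P=\sum_jZ_j^{\mathsf T}b_j$, with $b_j$ depending on the earlier vectors. Burkholder's inequality and (A1) give $\|P\|_4^2\le C\sum_{j,l}\|b_{jl}\|_4^2$, and induction on the degree proves the claim.

Replace the $Z_j$ one at a time by standard normal vectors. This does not change $\|P\|_2$. At step $j$ write $P=A_j+B_j^{\mathsf T}Z_j$, where $A_j$ and $B_j$ do not involve $Z_j$. The part of $tU'$ involving $Z_j$ is $w_j^{\mathsf T}Z_j$, with $w_j=2tn^{-1}\sum_{k\ne j}Z_k$. Note that $\mathrm E\|w_j\|^4\le C\tau^4/n^2$.

Since the first two moments agree, step $j$ changes the expectation by at most

$$
C\,\mathrm E\big(|A_j|\|w_j\|^3+\|B_j\|\|w_j\|^2\big)\le C\|P\|_2\tau^3n^{-3/2}+C(\mathrm E\|B_j\|^2)^{1/2}\tau^2/n.
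$$

We have $\sum_j\mathrm E\|B_j\|^2\le3\|P\|_2^2$. For normal vectors the expectation vanishes, because $P$ is odd and $U'$ is even. Summing over $j$ gives (15). □

Write $\Psi_{ki}=K_{ki}-\mathrm E_iK_{ki}$ for $k=2,3$. Then

$$
R=\tfrac23(1-3/n)n^{-1/2}P_3+\sum_i\big(\tfrac23\Psi_{3i}-\Psi_{2i}\big),\tag{16}
$$

where $P_3$ is formed from $\tilde\Lambda$ and the data. Thus $R=\sum_IR_I$ is a sum of orthogonal, completely degenerate terms indexed by sets $I$ of three or four indices. The variance of $R_I$ depends only on $|I|$, and

$$
\mathrm ER^2\le C\big(p^{3/2}/n+n\mathrm E\tilde h_1^3+n\mathrm E\tilde h_1^2\big)\le C\omega.\tag{17}
$$

**Lemma 6** *For all real $t$, $\ |\mathrm Ee^{\mathrm itV}-(1-2\mathrm it)^{-p/2}|\le C(p\tau+p\tau^2+\tau^6)/n$.*

*Proof* By (17),

$$
\big|\mathrm Ee^{\mathrm it(U+R)}-\mathrm Ee^{\mathrm itU}-\mathrm it\,\mathrm ERe^{\mathrm itU}\big|\le Cp\tau^2/n.
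$$

We bound the contribution of each part of (16) to $t\,\mathrm ERe^{\mathrm itU}$. By Lemma 5, the part containing $P_3$ contributes at most $C\sqrt p(\tau+\tau^4)/n$.

For the other parts, write $tU=tU'+w^{\mathsf T}X_1$, where $U'$ omits $X_1$ and $w=2tn^{-1}\sum_{k>1}X_k$. We have

$$
\mathrm E_1\Psi_{31}=0,\qquad\mathrm E(\Psi_{31}^2\mid X_1)\le C(\tilde h_1^3+p^{3/2}/n^3),\qquad\mathrm E\{(w^{\mathsf T}X_1)^2\mid X_1\}\le4t^2h_1.
$$

Hence

$$
n|t\,\mathrm E\Psi_{31}e^{\mathrm itU}|\le n|t|\,\mathrm E|\Psi_{31}\,w^{\mathsf T}X_1|\le Ct^2\omega=Cp\tau^2/n.
$$

In $nt\,\mathrm E\Psi_{21}e^{\mathrm itU}$, expand $e^{\mathrm iw^{\mathsf T}X_1}$ to first order. The constant term contributes zero. The remainder contributes at most $n|t|\|\Psi_{21}\|_2\|w^{\mathsf T}X_1\|_4^2\le C\sqrt p\,\tau^3/n$. For the linear term,

$$
\mathrm E_1(\Psi_{21}\,w^{\mathsf T}X_1)=2tn^{-3/2}(P_3+2P_2),
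$$

where the forms are built from $\tilde\Lambda$ and $X_2,\dots,X_n$. By Lemma 5, this term contributes at most $C(\tau^2+\tau^5)/n$.

It remains to treat $\mathrm Ee^{\mathrm itU}$. Replace the $X_j$ successively by standard normal vectors. By (A1),

$$
\mathrm E_je^{\mathrm iw_j^{\mathsf T}X_j}-e^{-\|w_j\|^2/2}=-\tfrac{\mathrm i}6\Lambda(w_j,w_j,w_j)+O(\|w_j\|^4).
$$

Here $\Lambda(w_j,w_j,w_j)=8t^3n^{-3/2}(P_3+3P_2+P_1)$, with the forms built from $\Lambda$ and the other $n-1$ vectors. By Lemma 5, the total change is at most $C(\tau^3+\tau^4+\tau^6)/n$.

For normal data,

$$
p+U=Q_1-(Q_1-p)/n-\{Q_2-(n-1)p\}/n
$$

with independent $Q_1\sim\chi^2_p$ and $Q_2\sim\chi^2_{(n-1)p}$. Its characteristic function differs from that of $Q_1$ by at most $C(\tau+\tau^2)/n$. Adding the bounds and using $\sqrt p\,\tau^4\le p\tau^2+\tau^6$ proves the lemma. □

For large constants $C_2,C_3$ put

$$
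\sigma^2=C_2\,p(n^{4/p}-1),\qquad\tau_*=\frac n{C_3\sigma\log n},\qquad t_*=\tau_*/\sqrt p.
$$

Then $1\le\sigma^2\le C_2n^{4/p}\min(p,4\log n)$, and so

$$
1/\tau_*+(p\sigma^2\log n+\sigma^6)/n\le Cr_n.\tag{18}
$$

**Lemma 7** *Let $H$ be a set of at least $n/32$ indices, and let $\mathcal F$ be generated by the $X_j$ with $j\notin H$. For $0<t\le t_*$,*

$$
|\mathrm E(e^{\mathrm itV}\mid\mathcal F)|\le C(1+ct^2)^{-p/4}+C/n+\Xi(t),
$$

*where $\Xi(t)\ge0$ is $\mathcal F$-measurable and $\mathrm E\,\Xi(t)\le C(p/n)\min(\tau,\sigma)^2$. Here $c$ does not depend on $C_2$.*

*Proof* Take $H'\subset H$ of size $m=\min(|H|,\lceil n\sigma/\tau\rceil)$. Let $Q$ be the sum of the $R_I$ with $|I\cap H'|\ge2$. By (17) and exchangeability, $\mathrm EQ^2\le C\omega m^2/n^2$.

Split $H'$ into five parts of nearly equal size. Each $I$ misses at least one part. Hence $Q=Q_1+\dots+Q_5$, where $Q_k$ does not involve the $k$th part and $\sum_k\mathrm EQ_k^2=\mathrm EQ^2$.

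As a function of the observations in any one part, $t(V-Q)$ has the form in Lemma 4. For $\tau\le\tau_*$,

$$
\min(n/32,\ C_3\sigma^2\log n)\le m\le2n\sigma/\tau,\qquad n^2/(\tau^2m)\ge(C_3/2)\log n.
$$

So the two exponential terms in Lemma 4 are at most $C/n$. Its first term is at most $(1+ct^2)^{-p/4}$ if $m=|H|$, and at most $1/n$ otherwise, by the choice of $\sigma$. Given all observations outside one part, the conditional expectation of $e^{\mathrm it(V-Q)}$ therefore has modulus at most

$$
\varrho=\min\{1,\ (1+ct^2)^{-p/4}+C/n\}.
$$

Expand $e^{\mathrm itQ}$ to first order. In the term containing $Q_k$, integrate first over the $k$th part. This gives

$$
|\mathrm E(e^{\mathrm itV}\mid\mathcal F)|\le\varrho+\varrho t\sum_k\mathrm E(|Q_k|\mid\mathcal F)+\frac{t^2}2\mathrm E(Q^2\mid\mathcal F)\le C\varrho+Ct^2\sum_k\mathrm E(Q_k^2\mid\mathcal F).
$$

Let $\Xi(t)$ be the last term. Its mean is at most $C(p/n)(\tau m/n)^2$, and $\tau m/n\le\min(\tau,2\sigma)$. □

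*Proof of Proposition 3.* By (18), $\mathrm E\int_0^{t_*}\Xi(t)\,dt/t\le Cr_n$. The density of $\chi^2_p$ is at most $C/\sqrt p$. Esseen's smoothing inequality (Petrov 1995) thus gives

$$
\sup_x|P(V\le x)-G_p(x)|\le C\int_0^{t_*}\big|\mathrm Ee^{\mathrm itV}-(1-2\mathrm it)^{-p/2}\big|\frac{dt}t+\frac C{\tau_*}.
$$

For $\tau\le\sigma$ use Lemma 6. For $\tau>\sigma$ use Lemma 7, noting that $(1+ct^2)^{-p/4}$ and $(1+4t^2)^{-p/4}$ are then at most $1/n$ if $C_2$ is large. By (18), the total is at most $Cr_n$.

Esseen's concentration inequality (Petrov 1995) states that $\sup_xP(|Z-x|\le a)\le Ca\int_0^{1/a}|\mathrm Ee^{\mathrm itZ}|\,dt$ for every random variable $Z$ and $a>0$. Apply it conditionally on $\mathcal F$, with $a$ replaced by $\max(a,1/t_*)$. Lemma 7 and $\int_0^\infty(1+ct^2)^{-p/4}dt\le C/\sqrt p$ give, simultaneously for all $a\ge0$ and all $x$,

$$
P(|V-x|\le a\mid\mathcal F)\le C\Big(\frac a{\sqrt p}+\frac1{\tau_*}+\frac1n+\int_0^{t_*}\Xi(t)\frac{dt}t\Big).\tag{19}
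$$

In particular, $a$ may be $\mathcal F$-measurable.

Partition the indices into blocks $H_1,\dots,H_{16}$ of size at least $n/32$, and let $\Pi_k$ denote integration over the $k$th block. A function of at most 15 observations misses some block, so $\prod_{k\le16}(1-\Pi_k)T=0$. Consequently

$$
T=\sum_{k\le16}T_k,\qquad T_k=\Pi_k\prod_{l<k}(1-\Pi_l)T.
$$

Here $T_k$ does not involve the block $H_k$, and $\mathrm E|T_k|\le2^{15}\mathrm E|T|$. Finally,

$$
P(|V-x|\le|T|)\le\sum_kP(|V-x|\le16|T_k|).
$$

Apply (19) with $H=H_k$ to the $k$th term and take expectations. □

### 5.4 Appendix D: Proof of Proposition 4

Put $m_i=\|\tilde X_i\|^4/p^2$ and $Z_i=n^{-1/2}\sum_{j\ne i}a_i^{\mathsf T}X_j$, where $a_i=X_i/\|X_i\|$, or a fixed unit vector if $X_i=0$. Then $\tilde h_i^2=\omega m_i/n$ and $u_i=\tilde h_i^{1/2}Z_i$. By (A2), $\mathrm Em_1=\beta/p^2+o(1)$. Let $Z\sim N(0,1)$. We claim that

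$$
\mathrm E\Big|n^{-1}\sum_im_iZ_i^k-\mathrm Em_1\,\mathrm EZ^k\Big|\to0,\qquad k=0,2,4.\tag{20}
$$

By Lyapunov's theorem and (A1), the conditional law of $Z_1$ given $X_1$ tends to $N(0,1)$ uniformly in $X_1$. Its second and fourth moments converge uniformly as well. Together with (A2), this allows us to replace $m_i$ and $Z_i^k$ by their minima with a large constant $L$. The resulting $L^1$ error has a limit superior that vanishes as $L\to\infty$.

The terms $n^{-1/2}a_1^{\mathsf T}X_2$ in $Z_1$ and $n^{-1/2}a_2^{\mathsf T}X_1$ in $Z_2$ tend to zero in $L^2$. Given $X_1,X_2$, the remaining sums are uniformly asymptotically bivariate normal with correlation $a_1^{\mathsf T}a_2$. For any $\delta>0$, on $\{m_1,m_2\ge\delta\}$ we have $|a_1^{\mathsf T}a_2|\le|X_1^{\mathsf T}X_2|/(p\sqrt\delta)$, which tends to zero in probability. Off this event, one of the two truncated summands is at most $\delta L$.

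The covariance of two distinct truncated summands therefore tends to zero. Exchangeability and Chebyshev's inequality prove (20).

Thus, up to $o(\omega)$ in $L^1$, the sum $\sum_i\tilde h_i^2$ equals $\beta/n$, and $\Gamma-\|\zeta\|^2$ equals $(2-1-3/2)\beta/n$. By (7), $\mathrm E\|\zeta\|^2=\beta/n+o(\omega)$. It remains to show that $\|\zeta\|^2$ concentrates.

Let $f(x)=(\omega+\|x\|^2)^{1/2}$. This function is 1-Lipschitz, and its Hessian has norm at most $\omega^{-1/2}$. Since

$$
\mathrm E\big|\|\zeta\|^2-\mathrm E\|\zeta\|^2\big|\le4\{\mathrm{Var}f(\zeta)\,\mathrm Ef(\zeta)^2\}^{1/2},
$$

it suffices to prove $\mathrm{Var}f(\zeta)=o(\omega)$.

Replacing $\tilde X_i$ by $X_i1\{\|X_i\|^2\le Lp\}$ in $D_i$ and its centering changes $\zeta$ by at most $2n^{-1}\mathrm E\|X_1\|^41\{\|X_1\|^2>Lp\}$ in mean square. By (A2), we may make this replacement with $L$ fixed, and let constants depend on $L$. Then $\|D_i\|_F\le Cp$ and $\|\mathrm ED_i^2\|\le Cp$.

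Write $\zeta=\zeta'+d$, where $\zeta'$ omits $X_1$ and $d=n^{-3/2}\sum_{j>1}(D_1X_j+D_jX_1)$. With $a=\nabla f(\zeta')$, the Efron–Stein inequality gives

$$
\mathrm{Var}f(\zeta)\le n\mathrm E\{f(\zeta)-f(\zeta')\}^2\le2n\mathrm E(a^{\mathsf T}d)^2+n\mathrm E\|d\|^4/\omega.
$$

Given $X_1$, the vector $d$ is a sum of independent centered terms, so $\mathrm E\|d\|^4\le Cp^4/n^4$. The vector $a$ is independent of $X_1$ and has norm at most 1. Hence

$$
\mathrm E(a^{\mathsf T}d)^2\le Cn^{-3}\Big(np+\mathrm E\Big\|\sum_{j>1}D_j\Big\|^2\Big).
$$

Moreover,

$$
\mathrm E\operatorname{tr}\Big(\sum_{j>1}D_j\Big)^4\le n\,\mathrm E\operatorname{tr}D_1^4+3n^2\operatorname{tr}\{(\mathrm ED_1^2)^2\}\le Cn^2p^3,
$$

so $\mathrm E\|\sum_{j>1}D_j\|^2\le Cnp^{3/2}$. Therefore $\mathrm{Var}f(\zeta)\le C(p^{3/2}/n+\omega/n)=o(\omega)$. □

### 5.5 Appendix E: Proof of Proposition 1

Here (A1) is not assumed. We define $u_i,z_i,\zeta$ as above but without truncation, and $S=n^{-1}\sum_iX_iX_i^{\mathsf T}$. Direct calculation gives

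$$
\mathrm E\sum_ih_i^2=\frac\beta n,\qquad\mathrm E\|S-I\|_F^2\le\frac\beta n,\qquad\mathrm E\|\zeta\|^2\le\frac{2\beta}n,\qquad\mathrm E\sum_iu_i^4\le\frac{3\beta}n+\frac{\beta^2}{n^2}.
$$

Hence $\sum_iz_i^4=o_p(1)$ and

$$
\sqrt n(S-I)\bar X=\zeta+n^{-1/2}\sum_ih_iX_i-n^{-1/2}\bar X=o_p(1).
$$

Let $f(\lambda)=2\sum_i\log(1+\lambda^{\mathsf T}X_i)$. On the ball $\|\lambda-\bar X\|\le n^{-1/2}$ we have $\max_i|\lambda^{\mathsf T}X_i|=o_p(1)$. The Hessian of $f$ on this ball is therefore $-2n\{I+o_p(1)\}$ uniformly. Also

$$
\nabla f(\bar X)/2=n(I-S)\bar X+\sum_i\frac{z_i^2}{1+z_i}X_i=o_p(\sqrt n).
$$

By concavity, $W=f(\bar X)+o_p(1)$. Since $\sum_i|z_i|^3\le(\sum_iz_i^2\sum_iz_i^4)^{1/2}=o_p(\sqrt p)$ and $\sum_ih_i-p=o_p(1)$, we obtain

$$
W=n\|\bar X\|^2+o_p(\sqrt p)=p+U+o_p(\sqrt p).
$$

Finally, $U$ is the sum of the martingale differences $2n^{-1}X_k^{\mathsf T}\sum_{j<k}X_j$. Their conditional variances sum to $2p\{1+o_p(1)\}$, because $\mathrm{Var}(\|\sum_{j\le k}X_j\|^2)\le2k^2p+k\beta$. Their fourth moments sum to $O(\beta/n+\beta^2/n^2)=o(1)$. The martingale central limit theorem (Hall and Heyde 1980) gives (1). □
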